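# OPTIMAL REDUCTIONS FOR MARGINALIZATION IN COMPOSITIONAL MODELS WITHOUT BARREN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The reduction theorem of Bína and Jiroušek removes a group of variables from a positive compositional model in one step. We give it a form that needs no positivity and removes all such groups at once, and we prove a converse.

Suppose that no distribution of the generating sequence is barren for the target variables. The set left by the largest reduction, called the core, can then be found in time nearly linear in the sum of the squared dimensions. For perfect sequences on unrestricted finite state spaces, nothing more can be gained, in two senses. First, among procedures that do not depend on the names of the values, the least dimension of working tables is exactly one plus the treewidth of the core with the target made complete. Second, for distributions of bounded dimension, evaluating the marginal is polynomially equivalent to evaluating an arbitrary sum of products of nonnegative tables on the core.

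*Keywords:* compositional model, perfect sequence, marginalization, reduction, treewidth

*AMS Subject Classification:* 68T37, 68Q17, 60E99

## 1. INTRODUCTION

A compositional model stores a multidimensional distribution as a sequence of low-dimensional ones. If the sequence is perfect, each stored distribution is a marginal of the model. In a Bayesian network these marginals would first have to be computed. Bína and Jiroušek [3, Theorem 2] turned this difference into a rule for positive sequences. When a part of the sequence meets the rest only within the variables of one retained distribution, that part can be replaced by marginals for these variables. They expected positivity to be dispensable, had no efficient test for the existence of a reduction, and left the complexity of the method open.

In this paper we carry the rule as far as it goes and show that it is then optimal. Theorem 1 drops positivity and performs all reductions simultaneously. The remaining theorems concern sequences from which barren distributions have been deleted, as the first step of the procedure in [3] allows. Theorem 2 finds the largest reduction quickly. The main results are Theorems 3 and 4, in which the finite state spaces are unrestricted. Theorem 3 gives the exact dimension of the tables needed by procedures that do not depend on the names of the values, both for perfect and for arbitrary sequences. It uses no complexity hypothesis. Theorem 4 applies to all algorithms: it embeds an arbitrary sum of products on the reduced structure into a perfect sequence. This yields a necessary and sufficient condition for a subfamily of the distributions to determine the marginal and, for bounded dimension, a complexity dichotomy.

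Later work on the subject includes Malvestuto's treatment of general compositional expressions [16] and the survey [4]. Theorem 1 is the easy half of our results, and it rests on the factorization idea of Tian and Pearl [21]. The core is also a known object. It is the smallest set onto which a hierarchical log-linear model is collapsible [1, 15], and the underlying hypergraph decomposition can be computed in polynomial time [17]. A related hull for Bayesian networks was recently computed in time $O(|V|(|V|+|E|))$ by Heng, Sun and Guo [12]. These results do not bound the cost of the computation that remains after the reduction. The treewidth lower bounds of [6, 14, 18] concern freely chosen tables. They do not carry over to perfect sequences, whose tables already contain answers to hard inference problems.

Our lower bounds come from perfect sequences whose tables reveal nothing beyond their own local data. The construction borrows Chaum's additive masks [7], polynomials as a source of limited independence [20], and the device of Duan and Pettie [10] of linking neighbours in the order of a tree traversal. Theorem 3 combines it with the twisting argument of Cai, Fürer and Immerman [5], whose connection with treewidth is known from [2, 9].

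## 2. OPERATOR OF COMPOSITION

Each variable $v$ of a finite set $N$ takes values in a nonempty finite set $\mathbf X_v$, and $\mathbf X_K=\prod_{v\in K}\mathbf X_v$. The marginal of $\kappa$ for $L$ is denoted by $\kappa^{\downarrow L}$. The letter $u$ stands for the uniform distribution of its arguments.

**Definition 1.** The *composition* of distributions $\kappa(x_K)$ and $\lambda(x_L)$ is
$$\kappa\triangleright\lambda=\frac{\kappa\,\lambda}{\lambda^{\downarrow K\cap L}},\qquad \frac00=0 .$$
It is defined when $\kappa^{\downarrow K\cap L}$ vanishes wherever $\lambda^{\downarrow K\cap L}$ does.

A *generating sequence* is a sequence $\kappa_1(x_{K_1}),\dots,\kappa_n(x_{K_n})$ for which $\pi=\kappa_1\triangleright\dots\triangleright\kappa_n$, evaluated from the left, is defined. It is *perfect* if $\kappa_j=\pi^{\downarrow K_j}$ for all $j$ (see [13]). Its *structure* is $(K_1,\dots,K_n)$, and its *dimension* is $k=\max_j|K_j|$. We write
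$$U_j=K_1\cup\dots\cup K_j,\qquad S_j=K_j\cap U_{j-1},\qquad R_j=K_j\setminus U_{j-1},$$
with $U_0=\emptyset$ and $U_n=N$. The task is to compute $\pi^{\downarrow M}$ for a nonempty *target* $M\subseteq N$. It is convenient to put $K_{n+1}=M$.

**Definition 2.** An index $j\le n$, or its distribution, is *barren* if $R_j$ is disjoint from $K_{j+1}\cup\dots\cup K_{n+1}$. A structure without barren indices is *trimmed* for $M$.

Let $G$ be the graph on $N$ in which two variables are adjacent if they lie in a common $K_j$ with $j\le n$. For $D\subseteq N$, let $\partial D$ be the set of neighbours of $D$ outside $D$. A set is *covered* if it is contained in some $K_j$ with $j\le n$.

**Definition 3.** A set $J\subseteq N$ is *admissible* if $\partial D$ is covered for every component $D$ of $G-J$. A *pocket* is a nonempty connected set $D\subseteq N\setminus M$ with $\partial D$ covered. The *core* $J^*$ consists of the variables that lie in no pocket. We denote by $\mathcal E$ the family of inclusion-maximal sets among $K_1\cap J^*,\dots,K_n\cap J^*$.

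We shall also use a variant of the outer connections of [3]. For $W\subseteq N$, join $i,j\in\{1,\dots,n+1\}$ whenever $K_i\cap K_j\not\subseteq W$. The components of this graph are the *$W$-classes*, and $Q(W)$ is the class of $n+1$.

## 3. BASIC PROPERTIES

The first three lemmas are standard. Their proofs show that zeros cause no difficulty.

**Lemma 1.** If a distribution has the form $\nu(x_{K\cup L})=a(x_K)b(x_L)$ with $a,b\ge0$, then $\nu=\nu^{\downarrow K}\triangleright\nu^{\downarrow L}$.

*Proof.* Let $a'$ be the sum of $a$ over $x_{K\setminus L}$, and $b'$ the sum of $b$ over $x_{L\setminus K}$. Then $\nu^{\downarrow K}=ab'$, $\nu^{\downarrow L}=a'b$ and $\nu^{\downarrow K\cap L}=a'b'$. Substitute these into Definition 1. □

A *kernel at $j$* is a function $q_j(x_{K_j})\ge0$ whose sum over $x_{R_j}$ is identically one.

**Lemma 2.** For every generating sequence there are kernels such that
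$$\kappa_1\triangleright\dots\triangleright\kappa_j=q_1\cdots q_j=\pi^{\downarrow U_j}\qquad(j\le n).$$
Conversely, every product of kernels $q_1\cdots q_n$ is a distribution, and its marginals for $K_1,\dots,K_n$ form a perfect sequence representing it.

*Proof.* Take $q_j=\kappa_j/\kappa_j^{\downarrow S_j}$ where the denominator is positive, and $q_j=u(x_{R_j})$ elsewhere. In the latter case the preceding composition vanishes, so the first equality holds. The second follows by summing over $R_n,R_{n-1},\dots,R_{j+1}$ in turn. For the converse, apply Lemma 1 to $(q_1\cdots q_{j-1})\,q_j$ for each $j$. □

**Lemma 3.** Deleting a barren distribution $\kappa_j$ gives a generating sequence for $\pi^{\downarrow N\setminus R_j}$. It is perfect if the original sequence was.

*Proof.* The variables of $R_j$ occur only in $q_j$, so summing over them removes $q_j$ from each partial product. For $i>j$, neither $S_i$ nor the marginal of $q_1\cdots q_{i-1}$ for $S_i$ changes. Hence all compositions remain defined. The marginals for the sets $K_i$, $i\ne j$, do not change either. □

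One backward pass therefore trims any structure. Part (a) of the next lemma is the known uniqueness of the smallest collapsible set.

**Lemma 4.**

(a) $J^*$ is the smallest admissible set containing $M$.

(b) If $W$ is covered and $v\in J^*\setminus W$, then every $j$ with $v\in K_j$ belongs to $Q(W)$.

(c) A variable $v$ is outside $J^*$ if and only if, for some $s\le n$, no $j$ with $v\in K_j$ belongs to $Q(K_s)$.

*Proof.* (a) Let $D_1,D_2$ be pockets with a connected union. If $D_2$ misses $\partial D_1$, then $D_2\subseteq D_1$. Otherwise $\partial D_1$, being complete in $G$, lies in $D_2\cup\partial D_2$, and so $\partial(D_1\cup D_2)\subseteq\partial D_2$. In both cases the union is a pocket. Thus the components of $G-J^*$ are the maximal pockets, and $J^*$ is admissible. If $J\supseteq M$ is admissible, the components of $G-J$ are pockets, so $J\supseteq J^*$.

(b) The component of $G-W$ containing $v$ has a covered boundary but is not a pocket. It therefore meets $M$. A path from $v$ to $M$ inside it joins $j$ to $n+1$.

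(c) Let $v$ lie in a pocket $D$ with $\partial D\subseteq K_s$. If $K_j$ meets $D$, then $j\le n$ and $K_j\setminus K_s\subseteq D$. These indices thus form a union of $K_s$-classes other than $Q(K_s)$.

Conversely, suppose that $v$ lies outside $A=\bigcup_{j\in Q(K_s)}K_j$. Let $D$ be its component in $G-A$. It avoids $M$, since $M\subseteq A$. Each variable of $\partial D$ belongs both to a set indexed in $Q(K_s)$ and to a set indexed outside it, and so it belongs to $K_s$. Hence $D$ is a pocket. □

A trimmed structure carries a useful tree. For each $j\le n$ choose a variable $r(j)\in R_j$ and an index $a(j)>j$ with $r(j)\in K_{a(j)}$. The edges $\{j,a(j)\}$ form a tree rooted at $n+1$, and *the variables $r(j)$ are distinct*. List the indices in a preorder of this tree. For a variable $v$, let $j_0,j_1,\dots$ be the indices $j\le n+1$ with $v\in K_j$, taken in this order. We call $(j_{l-1},j_l)$ the *$l$-th link of $v$*.

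**Lemma 5.** Let the structure be trimmed and $W\subseteq N$. Cut the list before and after the subtree of each $j$ with $r(j)\in W$. Two indices of the same resulting interval are joined by a path of tree edges $\{j,a(j)\}$ with $r(j)\notin W$. Each variable has at most $2|W|$ links with ends in different intervals.

*Proof.* Two indices of one interval are both inside or both outside each of the subtrees concerned, which proves the first claim. Since $r$ is injective, there are at most $2|W|$ cuts. Each cut is spanned by at most one link of a given variable. □

## 4. MARGINALIZATION BY REDUCTION

**Theorem 1.** Let $\kappa_1,\dots,\kappa_n$ be a generating sequence, not necessarily positive, and let $J\subseteq N$. Partition $\{1,\dots,n\}$ into blocks so that $K_i\cap K_j\subseteq J$ for $i,j$ in different blocks. For $j$ in a block $C$ put
$$B_j=J\cap\bigcup_{i\in C,\ i\le j}K_i,\qquad \lambda_j=\pi^{\downarrow B_j}.$$
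When $K_j\subseteq J$, one may take $\lambda_j=\kappa_j$ instead. Then $\lambda_1\triangleright\dots\triangleright\lambda_n$ is defined and equals $\pi^{\downarrow J}$.

If $J$ is admissible, the partition can be chosen so that every $B_j$ is covered. For a perfect sequence, every $\lambda_j$ is then a marginal of a single $\kappa_s$.

*Proof.* Put $\nu_j=\pi^{\downarrow J\cap U_j}$. It suffices to show that $\nu_j=\nu_{j-1}\triangleright\lambda_j$.

By Lemma 2, $\nu_j$ is the sum of $q_1\cdots q_j$ over the variables of $U_j\setminus J$. The factors indexed in $C$ share no summation variable with the other factors, all of which have indices smaller than $j$. The sum is therefore a function of $x_{J\cap U_{j-1}}$ times a function of $x_{B_j}$. Lemma 1 gives $\nu_j=\nu_{j-1}\triangleright\pi^{\downarrow B_j}$.

If $K_j\subseteq J$, no summation variable occurs in $\kappa_j$. Summing the identity $\pi^{\downarrow U_j}=\pi^{\downarrow U_{j-1}}\triangleright\kappa_j$ then gives $\nu_j=\nu_{j-1}\triangleright\kappa_j$. Both compositions are defined under the same condition on the marginals for $S_j$.

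For an admissible $J$, make each $j$ with $K_j\subseteq J$ a block by itself. For each component $D$ of $G-J$, take the block $\{j:K_j\cap D\ne\emptyset\}$. In this block $B_j\subseteq\partial D$. □

**Remark.** In [3, Theorem 2], $J=\bigcup_{j\in Z}K_j$ meets $\bigcup_{j\notin Z}K_j$ inside one set $K_s$ with $s\in Z$. That theorem is the case in which the blocks are the singletons of $Z$ and the complement of $Z$. Its set $J$ is admissible, so $J\supseteq J^*$ whenever $J\supseteq M$.

For functions $f_E:\mathbf X_E\to[0,1]$, $E\in\mathcal E$, write
$$\Phi_f(x_M)=\sum_{x_{J^*\setminus M}}\ \prod_{E\in\mathcal E}f_E(x_E).$$

**Corollary 1.** For a perfect sequence, $\pi^{\downarrow M}=\Phi_f$, where each $f_E$ is computable in polynomial time from the structure, $M$, and any one $\kappa_s$ with $E\subseteq K_s$.

*Proof.* Use Theorem 1 with $J=J^*$. Assign each $j$ to a set $E\in\mathcal E$ containing $B_j$. Let $f_E$ be the product of the ratios $\pi^{\downarrow B_j}/\pi^{\downarrow B_j\cap U_{j-1}}$ assigned to $E$. □

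The search for the core is cheap even when it turns out that nothing can be removed.

**Theorem 2.** The core of a trimmed structure can be computed in time
$$O\Big(\sum_{s\le n}|K_s|^2\log(\ell+1)\Big),\qquad\text{where }\ell=\sum_{s\le n}|K_s|.$$

*Proof.* Build the tree, the preorder and the links. Regard each of the $O(\ell)$ links as a point of the plane, whose coordinates are the positions of its ends. After $O(\ell\log\ell)$ preprocessing, the points in an axis-parallel rectangle can be counted in time $O(\log\ell)$ [8].

Fix $s$ and form the intervals of Lemma 5 for $W=K_s$. Each lies in one $K_s$-class, and the classes are the components formed by the links of variables outside $K_s$. Count the links between each pair of intervals. Then subtract the links of variables in $K_s$, which are found by a binary search for each variable and each cut. The pairs with a positive remainder form a graph on the intervals. Searching this graph gives $Q(K_s)$ as a union of intervals. The time spent on $s$ is $O(|K_s|^2\log(\ell+1))$.

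It remains to apply Lemma 4(c). For $v\in K_s$, test its condition by a binary search for each interval. For $v\notin K_s$, all indices whose sets contain $v$ lie in one $K_s$-class, so only the first of them, $j_v$, matters. One prefix-sum pass over the intervals gives
$$c(j)=|\{s:j\notin Q(K_s)\}|$$
for all $j$. Subtract from $c(j_v)$ the contributions of those $s$ with $v\in K_s$. The remainder is positive exactly when some $s$ with $v\notin K_s$ satisfies the condition. □

## 5. OPTIMAL MARGINALIZATION PROCEDURES

Throughout this section the structure is trimmed. We first describe the construction on which both lower bounds rest.

Fix a prime $p$ with $n<p\le2n$ and an integer $m\ge1$. A *label* of a variable $v$ is a pair $z_v=(y_v,P_v)$, where $y_v\in\mathbb F_p$ and $P_v$ is a polynomial over $\mathbb F_p$ of degree less than $2m$. A labelling $z=(z_v)_{v\in N}$ defines a flow on $\{1,\dots,n+1\}$:

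- the amount $y_{r(j)}$ is sent from $j$ to $a(j)$;
- the amount $P_v(l)$ is sent along the $l$-th link of $v$.

Let $\Delta_j(z)$ be the outflow minus the inflow at $j$, and let $\Delta=(\Delta_1,\dots,\Delta_{n+1})$. The form $\Delta_j$ is linear and depends only on $z_{K_j}$. For $j\le n$ it contains $y_{r(j)}$ with coefficient one. The sum of all $n+1$ forms is zero. We put $\Delta_C=\sum_{j\in C}\Delta_j$.

**Lemma 6.** Let $|W|\le m$. For each $W$-class $C$, the form $\Delta_C$ depends only on $z_W$. Moreover,
$$\{\Delta(z):z_W=0\}=\Big\{b\in\mathbb F_p^{n+1}:\sum_{j\in C}b_j=0\text{ for each $W$-class }C\Big\}.$$

*Proof.* The flow determined by a label outside $W$ stays within one class. This proves the first claim and the inclusion $\subseteq$.

For equality it suffices to show that a vector $c$ annihilating the left side is constant on each class. We have
$$\sum_jc_j\Delta_j(z)=\sum_{j\le n}(c_j-c_{a(j)})\,y_{r(j)}+\sum_v\sum_l(c_{j_{l-1}}-c_{j_l})\,P_v(l),$$
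where $(j_{l-1},j_l)$ runs through the links of $v$. Thus $c_j=c_{a(j)}$ whenever $r(j)\notin W$. By Lemma 5, $c$ is constant on the intervals, and for each $v$ at most $2m$ of the differences $c_{j_{l-1}}-c_{j_l}$ are nonzero.

The numbers $l\le n$ are distinct in $\mathbb F_p$, so $P_v$ can take arbitrary values at any $2m$ or fewer of them. For $v\notin W$, all the differences must therefore vanish. Hence $c$ is constant on each class. □

**Lemma 7.** Let $g_1,\dots,g_n$ be distributions on $\mathbb F_p$, and let
$$\nu(z)=u(z)\prod_{j\le n}p\,g_j(\Delta_j(z)). \tag{1}$$
Then $\nu$ is the product of the kernels $u(z_{R_j})\,p\,g_j(\Delta_j)$. Under $\nu$, the forms $\Delta_1,\dots,\Delta_n$ are independent with distributions $g_1,\dots,g_n$. For $|W|\le m$,
$$\nu^{\downarrow W}(z_W)=u(z_W)\prod_{C\ne Q(W)}p\,g_C(\Delta_C(z_W)), \tag{2}$$
where $C$ runs through the $W$-classes and $g_C$ is the convolution of the $g_j$, $j\in C$.

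*Proof.* The average of $p\,g_j(\Delta_j)$ over $y_{r(j)}$ is one, so the stated factors are kernels. There is only one $\emptyset$-class. By Lemma 6, $(\Delta_1,\dots,\Delta_n)$ is therefore uniform under $u$, which gives the independence under $\nu$.

Now fix $z_W$ and choose the other labels uniformly. By Lemma 6, $\Delta(z)$ is uniform among the vectors with class sums $\Delta_C(z_W)$. The average of the product in (1) thus splits over the classes. In $Q(W)$, the coordinates other than $n+1$ are independent and uniform, so this class contributes one. Any other class $C$ contributes $p^{|C|}p^{-(|C|-1)}g_C(\Delta_C(z_W))$. □

A *table on $W$* is a real function on $\mathbf X_W$.

**Definition 4.** A *local procedure* for a given structure and target is a finite list of steps of two kinds, each with a prescribed *scope* $W\subseteq N$.

- A *reading step* produces $\kappa_j^{\downarrow W}$ for a prescribed $j$ with $W\subseteq K_j$.
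- A *computing step* takes previously produced tables on subsets of $W$ and produces a table on a prescribed subset of $W$. Its operation is arbitrary, provided that it commutes with permutations of the values of each variable.

The last step is to produce $\pi^{\downarrow M}$. The *width* of the procedure is the largest size of a scope.

Marginalization, composition and the anticipating operator of [3] are computing steps. So are products, quotients, maxima and pseudoinverses.

For $M\subseteq A\subseteq N$, let $G_M[A]$ be the induced graph $G[A]$ with all edges inside $M$ added. Let $N_0$ be the set of variables that occur in at least two of $K_1,\dots,K_{n+1}$. Any other variable is a pocket by itself, so $M\subseteq J^*\subseteq N_0$. We write $\operatorname{tw}$ for treewidth.

**Theorem 3.** Let the structure be trimmed for $M$. The least width of a local procedure that computes $\pi^{\downarrow M}$ on all finite state spaces is

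(a) $\operatorname{tw}(G_M[J^*])+1$ if it is to be correct for all perfect sequences;

(b) $\operatorname{tw}(G_M[N_0])+1$ if it is to be correct for all generating sequences.

Both values stay the same if only positive sequences are considered.

*Proof.* Put $A=J^*$ in case (a), $A=N_0$ in case (b), and $H=G_M[A]$.

*Upper bound.* The distribution $\pi^{\downarrow A}$ is a product of ratios of readings, each ratio being a table on a complete subset of $H$. In case (a) this is Theorem 1. In case (b) the ratios are $\kappa_j^{\downarrow K_j\cap N_0}/\kappa_j^{\downarrow S_j}$.

Take an optimal tree decomposition of $H$, root it at a bag containing $M$, and assign each ratio to a bag containing its variables. Working from the leaves, multiply the tables at each bag and sum out the variables absent from its parent. At the root, sum out the variables outside $M$. Every scope lies in a bag.

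*Lower bound.* Suppose that a procedure of width $w\le\operatorname{tw}(H)$ is correct for positive sequences. We use the theorem of Seymour and Thomas [19]: if $\operatorname{tw}(H)\ge w$, one can choose a component $D(W)$ of $H-W$ for each vertex set $W$ with $|W|\le w$, so that $W\subseteq W'$ implies $D(W')\subseteq D(W)$.

Let $W\subseteq N$ and $|W|\le w$. Every edge of $H$ lies in one of $K_1,\dots,K_{n+1}$. Hence the indices $j$ for which $K_j$ meets $D(W\cap A)$ lie in a single $W$-class, which we call $\beta(W)$. These classes have three properties:

1. If $W\subseteq W'$, then $\beta(W')\subseteq\beta(W)$.
2. $|\beta(W)|\ge2$, because $A\subseteq N_0$.
3. In case (a), $\beta(W)=Q(W)$ for every covered $W$, by Lemma 4(b).

Take $m=|N|$ and let the values of each variable be its labels. For $b\in\mathbb F_p^{n+1}$, let $\pi_b$ be the distribution (1) with $g_j=\frac12\delta_{b_j}+\frac12u$, where $\delta$ denotes a point mass. As the input of the procedure take
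$$\kappa_j=\pi_b^{\downarrow K_j}\ \text{ in case (a)},\qquad \kappa_j=u(z_{K_j})\,p\,g_j(\Delta_j)\ \text{ in case (b)}.$$
By Lemmas 2 and 7, both are positive sequences representing $\pi_b$, and the first is perfect.

The output is a table on $M$, so $|M|\le w$. Supply one more input table, the indicator $\rho(z_M)$ of $\Delta_{n+1}(z_M)=b_{n+1}$. Append a step with scope $M$ that computes the number $\sigma=\sum_{z_M}\rho\,\pi_b^{\downarrow M}$. Write $T^b$ for the value of a table $T$ on the input given by $b$. Since $\Delta_{n+1}=-\sum_{j\le n}\Delta_j$, Lemma 7 gives
$$\sigma^b=\frac{1-2^{-n}}p+2^{-n}\,\mathbf 1\Big[\sum_{j\le n+1}b_j=0\Big]. \tag{3}$$

Adding a fixed labelling $\zeta$ permutes the values of each variable. It turns the input given by $b$ into the input given by $b+\Delta(\zeta)$. All steps commute with such permutations, so every table $T$ on a set $W$ satisfies
$$T^{b+\Delta(\zeta)}(z_W+\zeta_W)=T^b(z_W).$$
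Let $e_i$ be the $i$-th unit vector. If $i$ and $i'$ lie in the same $W$-class, Lemma 6 provides $\zeta$ with $\zeta_W=0$ and $\Delta(\zeta)=e_{i'}-e_i$. Consequently
$$T^{e_i}=T^{e_{i'}}\quad\text{for $i,i'$ in the same $W$-class}. \tag{4}$$

We claim that every table $T$ on a set $W$ in the extended procedure satisfies
$$T^{e_i}=T^0\quad\text{for all }i\in\beta(W). \tag{5}$$
By (4), it is enough to find one such $i$. We argue by induction along the procedure.

- For $\rho$, choose $i\ne n+1$, which is possible by property 2.
- For a reading from $\kappa_j$ in case (b), choose $i\ne j$ in the same way.
- For a reading in case (a), property 3 gives $\beta(W)=Q(W)$. By (2), $\pi_b^{\downarrow W}$ does not depend on the coordinates of $b$ in $Q(W)$.
- For a computing step with scope $W'\supseteq W$, choose $i\in\beta(W')$. By property 1 and induction, each operand is the same for $e_i$ as for $0$. So is the result, and $i\in\beta(W)$.

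This proves (5). Applied to the table $\sigma$ on the empty set, it gives $\sigma^{e_i}=\sigma^0$, which contradicts (3). □

**Remark.** The difference between (b) and (a) is the exact advantage in width that perfectness brings to a trimmed structure. A single application of Theorem 1 obtains all of it.

We now remove the restriction to local procedures. The next theorem is a converse of Corollary 1.

**Theorem 4.** Let the structure be trimmed for $M$ and have dimension $k$. Let state spaces $\mathbf X_v$, $v\in J^*$, and functions $f_E:\mathbf X_E\to[0,1]$, $E\in\mathcal E$, be given. Take $\mathbf X_v$ to be a singleton for $v\notin J^*$. There are two perfect sequences with this structure, on the state spaces $\mathbf X_v\times\mathbb F_p^{2k+1}$, with the following properties.

(a) The first satisfies
$$\pi^{\downarrow M}(x_M,0)=\gamma\,\Phi_f(x_M),$$
where $\gamma>0$ depends on neither $f$ nor $x_M$.

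(b) The second is positive and satisfies
$$\sum_{z_M:\ \Delta_{n+1}(z_M)=0}\pi^{\downarrow M}(x_M,z_M)=\frac1{p\,|\mathbf X_M|}+\frac{1-1/p}{2^n|\mathbf X_{J^*}|}\,\Phi_f(x_M).$$

(c) In both sequences, if $K_t\cap J^*=E\in\mathcal E$, then each entry of $\kappa_t$ is an affine function of one entry of $f_E$. All other $\kappa_t$ are independent of $f$.

For bounded $k$ and rational $f$, both sequences and $\gamma$ are computable in polynomial time.

*Proof.* Take $m=k$, so that the labels form the space $\mathbb F_p^{2k+1}$. For each $E\in\mathcal E$ choose $s(E)\le n$ with $K_{s(E)}\cap J^*=E$. Put $h_j=f_E(x_E)$ if $j=s(E)$, and $h_j=1$ for the other $j$. Define
$$g_j=h_j\delta_0+(1-h_j)\delta_1\ \text{ for (a)},\qquad g_j=\tfrac12h_j\delta_0+(1-\tfrac12h_j)u\ \text{ for (b)}.$$
Let $\nu_x$ be the corresponding distribution (1), and put $\pi(x,z)=u(x)\nu_x(z)$. As $g_j$ depends only on $x_{K_j}$, this is the product of the kernels $u(x_{R_j})u(z_{R_j})\,p\,g_j(\Delta_j)$. By Lemma 2, the marginals $\kappa_t=\pi^{\downarrow K_t}$ form a perfect sequence representing $\pi$.

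Apply (2) with $W=K_t$. The function $f_E$ enters that formula only if $s(E)\notin Q(K_t)$. By Lemma 4(b) this forces $E\subseteq K_t$, and then $E=K_t\cap J^*$ by maximality. So at most one $f_E$ enters, it does so affinely, and all its arguments lie in $K_t$. Hence
$$\kappa_t(x_{K_t},z_{K_t})=u(x_{K_t})\,u(z_{K_t})\prod_{C\ne Q(K_t)}p\,g_C(\Delta_C(z_{K_t})).$$
This proves (c). The table has at most $|\mathbf X_{K_t\cap J^*}|\,(2n)^{k(2k+1)}$ entries, each computable in polynomial time.

For (a), suppose that $z_M=0$. Then $\Delta_{n+1}=0$, so $\sum_{j\le n}\Delta_j=0$. If $\pi(x,z)>0$, each summand is $0$ or $1$. Since $n<p$, all of them are zero. Thus (a) holds with
$$\gamma=u(x)\,u(z)\,p^n\,\big|\{z:z_M=0,\ \Delta(z)=0\}\big|.$$
This constant is positive and can be found by Gaussian elimination.

For (b), fix $x$. The forms $\Delta_1,\dots,\Delta_n$ are independent, and $\Delta_j$ is drawn from $\delta_0$ with probability $h_j/2$ and from $u$ otherwise. Their sum therefore vanishes with probability
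$$\frac1p+\Big(1-\frac1p\Big)2^{-n}\prod_{E}f_E(x_E).$$
Multiply by $u(x)$ and sum over $x_{J^*\setminus M}$. □

The first consequence replaces the sufficient condition of [3] by an exact one.

**Corollary 2.** Let the structure be trimmed for $M$, and let $Z\subseteq\{1,\dots,n\}$. The distributions $\kappa_s$, $s\in Z$, determine $\pi^{\downarrow M}$ among perfect sequences, for every choice of finite state spaces, if and only if each $E\in\mathcal E$ is contained in some $K_s$ with $s\in Z$. The same holds among positive perfect sequences. In particular, the smallest such $Z$ has $|\mathcal E|$ elements.

*Proof.* Sufficiency is Corollary 1. Suppose that $E$ lies in no $K_s$ with $s\in Z$. Apply Theorem 4(b) twice, with $f_E\equiv0$ and with $f_E\equiv1$, all other functions being identically one. By (c), the two sequences agree on $Z$. By (b), their marginals for $M$ differ. □

For bounded dimension, Corollary 1 and Theorem 4(a) show that evaluating $\pi^{\downarrow M}$ and evaluating $\Phi_f$ are polynomially equivalent. Both reductions preserve zeros and relative errors. Known lower bounds can therefore be transferred.

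We use the following one. Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Consider binary constraint satisfaction instances $I$ whose constraint graph $H$ belongs to $\mathcal G$. They cannot be decided in time $h(H)\|I\|^{O(1)}$ with $h$ computable unless $\mathrm{FPT}=\mathrm W[1]$ [11]. They cannot be decided in time $h(H)\|I\|^{o(\operatorname{tw}H/\log\operatorname{tw}H)}$ unless the Exponential Time Hypothesis (ETH) fails [18].

**Corollary 3.** Let $\mathcal C$ be a recursively enumerable class of trimmed structures of bounded dimension, each with its target, and put $\tau=\operatorname{tw}(G[J^*\setminus M])$. An instance $I$ consists of a member of $\mathcal C$, a perfect sequence with that structure, and a value $x_M$. The sequence is given by full rational tables on arbitrary finite state spaces.

(a) If $\tau$ is bounded on $\mathcal C$, then $\pi^{\downarrow M}(x_M)$ is computable in polynomial time.

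(b) Otherwise, whether $\pi^{\downarrow M}(x_M)>0$ cannot be decided in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, it cannot be decided in time $h\cdot\|I\|^{o(\tau/\log\tau)}$ for any computable function $h$ of the structure and target.

*Proof.* For (a), fix $x_M$ in Corollary 1 and eliminate the other variables along a tree decomposition of $G[J^*\setminus M]$.

For (b), let $\mathcal G$ be the class of these graphs. Given a constraint instance with graph $H\in\mathcal G$ and domain size $d$, enumerate $\mathcal C$ until a member with this graph appears. Give each variable of $M$ one value. Let $f_E$ indicate that all constraints inside $E$ are satisfied. Every constraint lies inside some $E$, so the instance is satisfiable exactly when $\Phi_f>0$. Theorem 4(a) turns this into an instance of our problem. The time needed is $d^{O(k)}$ times a computable function of $H$, and the two cited bounds apply. □

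## 6. EXAMPLES

Consider first the sequence of fourteen distributions in [3, Section 6], with $M=\{11,12,18\}$. Trimming leaves the structure
$$\{1,3,7,8\},\ \{8,9\},\ \{9,10,11,12\},\ \{10,14\},\ \{14,15,16\},\ \{16,17\},\ \{17,18\}.$$
Its maximal pockets are $\{1,3,7,8,9\}$ and $\{15\}$, so
$$\mathcal E=\big\{\{10,11,12\},\{10,14\},\{14,16\},\{16,17\},\{17,18\}\big\}.$$
The graph $G_M[J^*]$ is a subdivision of the complete graph on $10,11,12,18$ and has treewidth three. If the trimmed sequence is perfect, exactly five of its distributions are needed, and the least width is four.

Next, let $N$ be the $d\times d$ grid with $d\ge3$. In lexicographic order, take the sets
$$K_{ij}=\{(i,j),(i-1,j),(i,j-1)\}\cap N.$$
For $M=\{(d,d)\}$ the structure is trimmed and $J^*=M$. The least width is one for perfect sequences and at least $d+1$ for arbitrary ones. Now add $(1,1)$ to the target. Removing a covered set can cut off only one of these two corners, so there are no pockets. This two-dimensional marginal needs width at least $d+1$ even for perfect sequences.

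Finally, the lower bounds need the structure to be trimmed. Take
$$\{1,2\},\ \{2,3\},\ \{3,4\},\ \{1,3\},\ \{2,4\},\qquad M=\{1,4\}.$$
The last two distributions are barren. Here $J^*=N$, the family $\mathcal E$ has five members, and $G_M[J^*]$ has treewidth three. Yet a perfect sequence satisfies $\pi^{\downarrow M}=(\kappa_4\triangleright\kappa_3)^{\downarrow M}$, which uses two distributions and has width three. The example also shows that a barren distribution can supply a marginal required by Theorem 1.

## 7. CONCLUSION

The reduction theorem holds without positivity, and all reductions can be made in one step. For trimmed structures the largest reduction can be found quickly. For perfect sequences with such a structure, on unrestricted finite state spaces, it leaves exactly the distributions that are needed and leads to a local procedure of the least possible width. For bounded dimension, what remains is as hard as an arbitrary sum of products on the core.

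Two cases are not settled here. Our lower bounds enlarge the state spaces, so they do not exclude further savings when all variables are, for instance, binary. They also do not measure what can be gained by keeping barren distributions.
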